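\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,times,boxedminipage,amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\edge}{\mathrm{edge}}
\newcommand{\sign}{\mathrm{sign}}

\title{SelfieBoost at Fixed Depth: No Better Than Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SelfieBoost boosts a single network, provided that each round finds an update with a constant edge. We show that at a fixed depth, realizability guarantees no more edge than memorization does. For sigmoid, tanh and several other activations, and for every depth $L$, we construct $m$ examples in the plane that a depth-$L$ network of width two classifies perfectly, while every depth-$L$ network with $W$ unrestricted parameters has edge at most $(W+1)/m$. This is tight up to a constant factor. It also separates all adjacent depths: with one more layer, width two beats any prescribed width.
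\end{abstract}

\section{Introduction}

Boosting turns weak predictors into an accurate one, usually at the price of an ensemble. The SelfieBoost algorithm of Shalev-Shwartz \cite{selfie} keeps a single network instead. It accepts an update if the update improves a quadratically regularized objective by at least an edge parameter $\rho$. Its stated convergence rate is $\log(1/\epsilon)/\rho$ accepted rounds.

Such a rate is useful only if acceptable updates exist. Lemma~1 of \cite{selfie} builds one by adding a perfect network $f^*$ to the current network, and the closing remark there suggests that a network much larger than $f^*$ may not need to grow at all. However, the proof of the lemma uses $f^*(x_i)=y_i$, whereas realizability only gives $y_if^*(x_i)\ge1$. Thresholding $f^*$ closes this gap but costs a layer. We ask whether width can replace that layer.

This is a question about depth separation. One hidden layer was separated from two by Chui, Li and Mhaskar \cite{clm} for localized approximation, by Eldan and Shamir \cite{es} with a gap exponential in the dimension, and by Safran and Shamir \cite{ss} for the indicator of a ball. Telgarsky \cite{telgarsky} separated depths that are far apart. The closest result is due to Safran \cite{safran}, who separated all adjacent depths for ReLU networks with unrestricted weights. His target has width $O(d^4)$ in dimension $d$, and with one layer fewer, exponential width is needed to bring the squared error below $1/24$. Our question requires more. The shallower network must classify the data perfectly and still be unable to correlate with the labels.

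In this paper we show that no width can replace the extra layer. Take any fully connected sigmoid or tanh architecture with at least two inputs, at least two neurons in each hidden layer, and $W$ parameters. It has a realizable training set of $m$ examples on which SelfieBoost, started at zero, cannot complete one round unless $W>\rho m-1$. With $O(\rho m)$ parameters it can do so for arbitrary labels. The obstruction also applies to every other booster with bounded steps. For one hidden layer we prove a bound of the same order for all the usual activations, including ReLU.

To our knowledge, this also gives the first separation of all adjacent depths for sigmoid or tanh networks with unrestricted weights. The dimension and the width of the target are both two, and the shallower network does essentially no better than the zero function.

\section{The Hard Training Sets}

Inputs are points $x=(u,v)\in\reals^2$, which can be padded with zeros in higher dimension. A network of depth $L$ has at most $L$ hidden layers. Each hidden neuron applies an activation $\sigma$ to an affine function of some inputs and some neurons of earlier layers. The output is an affine function of inputs and neurons. We write $W$ for the number of weights and biases. Every neuron has a bias, and magnitudes are unrestricted.

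SelfieBoost sets $D_i\propto e^{-y_if_t(x_i)}$. It accepts $f_{t+1}=f_t+g$ if $|g(x_i)|\le1$ for all $i$ and $\sum_iD_i[y_ig(x_i)-\frac12g(x_i)^2]>\rho$, where $\rho\in(0,\frac14)$. For a finite set $Z$ of examples, define
\[
\edge(g,Z)=\frac1{|Z|}\sum_{(x,y)\in Z}\Big[y\,g(x)-\tfrac12g(x)^2\Big]
=\frac12-\frac1{2|Z|}\sum_{(x,y)\in Z}(g(x)-y)^2~.
\]
From $f_1\equiv0$, the first round on a training set $S$ therefore requires $\edge(f_2,S)>\rho$.

We call $\sigma$ \emph{exponential} if it has the following two properties.
\begin{enumerate}
\item[(A1)] The line splits into finitely many points and open intervals, on each of which $\sigma(t)$ is a polynomial in $t$, $e^{q(t)}$ and $1/(1+e^{q(t)})$ for some polynomial $q$.
\item[(A2)] Both $t$ and $e^t$ are locally uniform limits of functions $a\,\sigma(bt+c)+d$.
\end{enumerate}
Sigmoid, SiLU and the tanh form of GELU are exponential. Each has the form $t^j/(1+e^{-q(t)})$ with $j\in\{0,1\}$ and $q(t)=at+bt^3$, where $a>0$ and $b\ge0$. Hence $\sigma(-R+t/q'(-R))/\sigma(-R)\to e^t$ as $R\to\infty$, and difference quotients give $t$. The same holds for tanh, which is a rescaled sigmoid, and for ELU, which equals $e^t-1$ on $t<0$. ReLU satisfies (A1) but not (A2).

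Let $e_0(u)=u$ and $e_{j+1}(u)=\exp(e_j(u))$, and let $\Gamma$ be the curve $v=e_L(u)$. A network of depth $L$ can change sign across $\Gamma$, but we will see that it cannot jump across $\Gamma$. Placing examples at many different distances from the decision boundary makes a jump necessary for a good edge.

\begin{center}
\begin{boxedminipage}{0.88\linewidth}
\begin{center}\textbf{\texttt{Tower and XOR training sets}}\end{center}
\textbf{Parameters:} depth $L$, number of examples $m$, resolution $n$\\
\textbf{repeat} until $S$ has $m$ examples\\
\hspace*{1.5em}draw $\xi$ uniformly from $[0,1]^2$ and add one block to $S$:\\
\hspace*{3em}\textbf{Tower:} the two points $(\xi_1,\,e_L(\xi_1)\pm e^{-n\xi_2})$, labeled $\pm1$\\
\hspace*{3em}\textbf{XOR:} the four points $(\pm e^{-n\xi_1},\,\pm e^{-n\xi_2})$, labeled $\sign(uv)$
\end{boxedminipage}
\end{center}

\section{Analysis}

Fix $\delta>0$, and call a block $Z$ \emph{good} for $g$ if $\edge(g,Z)>\delta$. Since $|Z|\le4$, the two formulas for the edge show that a good block satisfies
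\begin{equation}\label{eqn:good}
\frac1{|Z|}\sum_{(x,y)\in Z}y\,g(x)>\delta\qquad\text{and}\qquad|g|\le3\text{ on }Z~.
\end{equation}

Call $\sigma$ \emph{tame} if it is definable in an o-minimal expansion of the real exponential field. This covers every activation satisfying (A1) and softplus \cite{wilkie}, as well as exact GELU \cite{speissegger}. We use two known facts about such structures.
\begin{enumerate}
\item[(F1)] The members of a definable family of subsets of $\reals$ have a bounded number of connected components, and a definable function on $\reals$ is piecewise $C^2$ \cite{vdd}.
\item[(F2)] A definable family of sets indexed by $W$ real parameters cuts out at most $Ck^W$ subsets of any $k$ points, where $C$ depends only on the family \cite{adhms}.
\end{enumerate}
The first fact has the following standard consequence.
\begin{enumerate}
\item[(F3)] If infinitely many sets $A_n\subseteq[0,1]^2$ from one definable family have area at least $c>0$, then infinitely many of them contain a common open square.
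\end{enumerate}
Indeed, let $A'_n=\{\xi:\xi+[0,a]\times\{0\}\subseteq A_n\}$ and $A''_n=\{\xi:\xi+\{0\}\times[0,a]\subseteq A'_n\}$. By (F1), each step loses area $O(a)$, uniformly in $n$. So for a small fixed $a$, every $A_n$ contains a square of side $a$, and these squares converge along a subsequence.

Our main theorem says that each parameter buys at most one block.

\begin{theorem}\label{thm:main}
Let $\sigma$ be exponential, and fix $L\ge1$, an even $m$ and $\delta>0$. With probability tending to one as $n\to\infty$, the Tower set $S$ has the following properties.
\begin{enumerate}
\item[(i)] Some depth-$L$ network $f^*$ with two neurons per layer has $y_if^*(x_i)\ge1$ for all $i$.
\item[(ii)] For every $W$, every depth-$L$ network $g$ with $W$ parameters has at most $W$ good blocks. Hence
\[
\edge(g,S)\le\frac Wm+\delta~.
\]
\end{enumerate}
In particular, for $\delta=1/m$, the first round of SelfieBoost from $f_1\equiv0$ requires $W>\rho m-1$.
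\end{theorem}

\begin{proof}
For (i), use (A2) to let one neuron in each layer approximate the exponential, while the other carries $v$. The resulting networks converge locally uniformly to $v-e_L(u)$, which has the correct sign on $S$. A multiple of one of them has margin one.

For (ii), fix an architecture with $W$ parameters. Let $p_n$ be the supremum, over its networks, of the probability that a random block is good. We claim that
\begin{equation}\label{eqn:thin}
p_n\to0~.
\end{equation}
Otherwise, (F3) gives networks $g_n$, for infinitely many $n$, for which every $\xi$ in a fixed open square $I\times J$ gives a good block. Let $\tau$ be the midpoint of $J$, and let $\gamma_n=e^{-n\tau}$. For $s\in I$ put
\begin{equation}\label{eqn:profile}
\tilde g_n(t)=g_n\big(s,\,e_L(s)+\gamma_nt\big)~.
\end{equation}
For each fixed $t>0$ we have $\tau-(\log t)/n\in J$ for large $n$. Then \eqref{eqn:good} gives $|\tilde g_n(\pm t)|\le3$ and $\tilde g_n(t)-\tilde g_n(-t)>2\delta$. By Lemma~\ref{lem:key} below, for some $s\in I$ a subsequence of $\tilde g_n$ converges on $[-1,1]$ to a continuous function. Letting $t\to0$ in this limit gives a contradiction, which proves \eqref{eqn:thin}.

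Next, let $\pi_n$ be the probability that $W+1$ independent blocks are all good for some common network. We show that $\pi_n\to0$, using the symmetrization of Vapnik and Chervonenkis \cite{vc}. Fix $k>W$, let $K=\lceil(W+1)\log_2(2k)\rceil$, and take $n$ so large that $p_n\le1/(2k)$. Draw $k$ blocks, and let $\mathcal B$ be the event that some network has at least $K$ good blocks among them. Given a sample in $\mathcal B$, with probability at least $1/2$ that network has no good block in a second sample of size $k$. Swapping corresponding members of the two samples at random and using (F2), we get
\[
\Pr[\mathcal B]\le2\,C(2k)^W2^{-K}\le C/k~.
\]
Outside $\mathcal B$, at most $Ck^WK^{W+1}$ of the $(W+1)$-subsets of the sample are good for a common network. Therefore
\[
\limsup_n\pi_n\le\frac Ck+Ck^WK^{W+1}\Big/\binom k{W+1}~,
\]
and the right side tends to zero as $k\to\infty$.

The bound on the number of good blocks is trivial for $W\ge m$. A union bound over the finitely many remaining architectures, and over the $(W+1)$-subsets of blocks, proves it for all $W$. Each of the $m/2$ blocks has edge at most $1/2$, which gives the bound on $\edge(g,S)$.
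\end{proof}

The bound is tight for the five exponential activations named above. With any of them, at most two neurons approximate a step function, through $\sigma(Rt)$ or $\sigma(Rt+1)-\sigma(Rt)$. Order any $m$ distinct inputs along a generic direction. A combination of $j=\lfloor2\rho m\rfloor+1$ steps equals $y_i$ on the first $j$ inputs and zero on the rest, so its edge is $j/(2m)>\rho$. A close approximation, scaled down slightly, passes the test with at most $16\rho m+9$ parameters. On the other hand, one step placed on top of $f^*$ gives a network of depth $L+1$ and width two whose edge is arbitrarily close to $1/2$.

The same proof separates adjacent depths in $L_2$. A random example from a random Tower block has a density on a bounded set. By \eqref{eqn:thin}, all depth-$L$ networks of a prescribed size have square loss at least $1-2\delta-o(1)$ under this distribution as $n\to\infty$. The zero function has loss $1$. For every $n$, the networks of depth $L+1$ and width two just described have loss arbitrarily close to $0$, by dominated convergence.

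Changing the test or the initialization does not help as long as outputs stay bounded. After $T$ steps of size at most one from a network bounded by $B_0$, the next result applies with $B=B_0+T$.

\begin{corollary}
For every exponential $\sigma$, depth $L$, even $m$ and $B>0$, there is a Tower set satisfying (i) with the following properties. Let $f$ be any depth-$L$ network with $W$ parameters and $|f|\le B$ on $S$. Then
\[
\frac1m\sum_ie^{-y_if(x_i)}\ge1-\frac{2W+1}m~.
\]
Moreover, suppose that each positive example is listed twice, and that the exponential loss of $f$ on this list is at most that of the best constant. Then the error rate of $f$ on the list is at least $\frac13-12W/m$.
\end{corollary}

\begin{proof}
Let $\eta=1/(40m)$ and $\delta=\eta^2/(2B^2)$. Write $a$ and $b$ for the values of $f$ on the positive and negative point of a block. If $a-b>2\eta$, the block is good for $\eta f/B^2$. So all but $W$ blocks have $a-b\le2\eta$. On these, $(e^{-a}+e^b)/2\ge e^{-\eta}$, which gives the first claim.

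On the same blocks, $2e^{-a}+e^b\ge e^{-2\eta}(2e^{-b}+e^b)$. The last factor is at least $2\sqrt2$, which is the loss per block of the best constant, and it is at least $3$ if $b<0$. If $K$ of these blocks have $b<0$, then
\[
2\sqrt2\,(m/2-W)+(3-2\sqrt2)K\le2\sqrt2\,e^{2\eta}\,m/2~,
\]
so $K\le17W$. Thus at least $m/2-18W$ of the $3m/2$ listed examples are misclassified.
\end{proof}

With one hidden layer, the choice of activation hardly matters.

\begin{theorem}\label{thm:xor}
Let $\sigma$ be tame, continuous and not affine, and fix $\delta>0$ and a multiple $m$ of four. With probability tending to one as $n\to\infty$, the XOR set $S$ is classified with margin one by a depth-$1$ network with four neurons, while every depth-$1$ network $g$ with $W$ parameters has $\edge(g,S)\le2W/m+\delta$.
\end{theorem}

\begin{proof}
By (F1), there is a point $c$ such that either $\sigma''$ is continuous and nonzero near $c$, or $\sigma$ is piecewise linear with a kink at $c$. In both cases the even function $\psi(t)=\sigma(c+t)+\sigma(c-t)$ is strictly monotone for small $t\ge0$. So for small $\lambda>0$, a multiple of $\psi(\lambda(u+v))-\psi(\lambda(u-v))$ has margin one on $S$.

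For the bound it suffices to prove \eqref{eqn:thin}, since the sampling argument above then applies unchanged. Suppose it fails for networks $g_n$ with $N$ neurons, and let
\[
G_n(u,v)=\tfrac14\big[g_n(u,v)-g_n(-u,v)-g_n(u,-v)+g_n(-u,-v)\big]~.
\]
By \eqref{eqn:good}, $\delta<G_n(e^{-n\xi_1},e^{-n\xi_2})\le3$ on a set of $\xi$ whose area is bounded below. Cover $(\delta,3]$ by finitely many intervals $[a,(1+\kappa)a]$, where $\kappa=4^{-N}/2$. By (F3), along a subsequence the value lies in one such interval for all $\xi$ in a fixed open square, with center $\tau$. Put $\tilde G_n(u,v)=G_n(e^{-n\tau_1}u,e^{-n\tau_2}v)/a$. This function is odd in each variable. Hence $|\tilde G_n-\sign(uv)|\le\kappa$ for large $n$, on any compact set that avoids the axes.

We now use the classical difference operator that annihilates ridge functions. The function $\tilde G_n$ is a sum of $2N$ functions, the $j$th of which is constant along a unit vector $h_{j,n}$. Hence, for every $x$,
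\begin{equation}\label{eqn:cube}
\sum_{A\subseteq[2N]}(-1)^{|A|}\,\tilde G_n\Big(x+\sum_{j\in A}h_{j,n}\Big)=0~.
\end{equation}
Pass to a subsequence with $h_{j,n}\to h_j$. Let $\Lambda(x)$ be the left side of \eqref{eqn:cube} with $\sign(uv)$ in place of $\tilde G_n$ and $h_j$ in place of $h_{j,n}$. The distribution $\partial_u\partial_v\Lambda$ has Fourier transform $4\prod_j(1-e^{i\langle h_j,\cdot\rangle})\not\equiv0$. So $\Lambda(x)$ is a nonzero integer at some $x$ for which all $4^N$ points $x+\sum_{j\in A}h_j$ avoid the axes. For large $n$, the left side of \eqref{eqn:cube} is within $4^N\kappa=1/2$ of $\Lambda(x)$, a contradiction.
\end{proof}

It remains to prove the key lemma, which says that networks of depth $L$ and fixed size cannot develop a jump along $\Gamma$.

\begin{lemma}\label{lem:key}
Let $\sigma$ satisfy (A1), let $g_n$ be depth-$L$ networks with a common architecture, let $0<\gamma_n\to0$, and let $I$ be an open interval. Suppose that the sequence $\tilde g_n(t)$ of \eqref{eqn:profile} is bounded for every $s\in I$ and $t\ne0$. Then for some $s\in I$, a subsequence of $\tilde g_n$ converges uniformly on $[-1,1]$ to a continuous function.
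\end{lemma}

The difficulty is that huge weights can cancel and expose terms of arbitrarily high order. We show that, whatever the cancellation, the leading coefficient in layer $\ell$ involves at most $\ell$ nested exponentials, and that for $\ell<L$ no such function vanishes on $\Gamma$. Counting nested exponentials goes back to Liouville, and our expansions are modeled on those of van den Dries, Macintyre and Marker \cite{dmm}.

A \emph{window} is an open disc $U$ centered on $\Gamma$. Let $E_{-1}(U)=\reals$. For $\ell\ge0$, let $E_\ell(U)$ consist of the quotients $A/B$, where $A$ and $B$ are real polynomials in $u$, $v$ and finitely many $e^h$ with $h\in E_{\ell-1}(U)$, and $B$ has no zero in $U$. These are increasing algebras of analytic functions. They are closed under differentiation and under reciprocals of functions without zeros.

\begin{lemma}\label{lem:ax}
If $\phi\in E_{L-1}(U)$ vanishes on an arc of $\Gamma\cap U$, then $\phi\equiv0$.
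\end{lemma}

\begin{proof}
We use Ax's theorem \cite{ax}: if $k\ge1$ analytic functions on an interval are linearly independent over $\mathbb Q$ modulo constants, then they and their exponentials generate a field of transcendence degree at least $k+1$ over $\reals$.

We prove the following for $\ell=0,\dots,L-1$. If a polynomial in $e_{\ell+1}(u),\dots,e_{L-1}(u)$ with coefficients in $E_\ell(U)$ vanishes on an arc, then its coefficients vanish on $U$. The case $\ell=L-1$ is the lemma. The case $\ell=0$ holds because $e_0,\dots,e_L$ are algebraically independent, as their growth shows.

Let $\ell\ge1$. After clearing denominators, the coefficients are polynomials in $u,v$ and $e^h$, where $h$ ranges over a finite set $\mathcal F\subset E_{\ell-1}(U)$. Enlarge $\mathcal F$ to contain $e_0(u),\dots,e_{\ell-1}(u)$ and all exponents used, recursively, to write its members. Let $h_1,\dots,h_r$ be integer combinations of members of $\mathcal F$ that form a basis of the group generated by $\mathcal F$ modulo constants. Each $e^h$ with $h\in\mathcal F$ is then a constant times a Laurent monomial in the $e^{h_j}$.

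By induction, the $r+L-\ell$ functions $h_1,\dots,h_r,e_\ell,\dots,e_{L-1}$ are linearly independent over $\mathbb Q$ modulo constants on the arc. On the arc $e_L=v$, so these functions and their exponentials lie in the field generated by
\[
u,\ v,\ e^{h_1},\dots,e^{h_r},\ e_{\ell+1},\dots,e_{L-1}~.
\]
There are exactly $r+L-\ell+1$ generators, so by Ax's theorem they are algebraically independent on the arc. Our polynomial is a Laurent polynomial in them. It is therefore formally zero, and its coefficients vanish on $U$.
\end{proof}

The next lemma controls cancellation. It is a graded form of a familiar finiteness property of power series (compare \cite{dd}), and its proof is the Grauert--Hironaka division argument. Assign to each variable $\nu_i$ a degree $\chi_i\in\reals^r$, so that $\nu^\alpha$ has degree $\sum_i\alpha_i\chi_i$. A series is \emph{homogeneous} if all its terms have the same degree.

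\begin{lemma}\label{lem:div}
Let $\Phi(\nu,x)=\sum_\alpha\phi_\alpha(x)\nu^\alpha$ be analytic and not identically zero near $(0,p)$. Then near $(0,p)$ it is a finite sum $\Phi=\sum_ja_j(\nu)\Psi_j(\nu,x)$ with analytic factors, where
\begin{enumerate}
\item[(a)] each $a_j$ is homogeneous;
\item[(b)] each Taylor coefficient of $\Psi_j$ in $\nu$ is a finite linear combination of the $\phi_\alpha$;
\item[(c)] for each degree $\chi$, the functions $\Psi_j(0,\cdot)$ with $\deg a_j=\chi$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\sum_\beta\Phi_\beta(\nu)(x-p)^\beta$. In the Noetherian ring of convergent series in $\nu$, let $\mathcal I$ be the ideal generated by the homogeneous components of all the $\Phi_\beta$. Choose the $a_j$ among these components so that they form a minimal generating set of $\mathcal I$.

Order the $\nu^\alpha$ by the weight $\langle\omega,\alpha\rangle$, where $\omega$ has positive, rationally independent entries. By Dickson's lemma there are finitely many $b_i\in\mathcal I$, with lowest terms $\nu^{\alpha_i}$, such that the lowest term of every nonzero member of $\mathcal I$ is divisible by some $\nu^{\alpha_i}$. Decompose any series as $f=P_0f+\sum_{i\ge1}\nu^{\alpha_i}P_if$, by assigning each term to the first $\nu^{\alpha_i}$ that divides it, and to $P_0f$ if there is none. Define
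\[
Rf=\sum_{i\ge1}(\nu^{\alpha_i}-b_i)P_if~,\qquad T_i=P_i\sum_{k\ge0}R^k~,\qquad\|f\|=\sum_\alpha|f_\alpha|\,t^{\langle\omega,\alpha\rangle}~.
\]
For small $t>0$ we have $\sum_\beta\|\Phi_\beta\|t^{|\beta|}<\infty$ and $\|\nu^{\alpha_i}-b_i\|\le\frac12\|\nu^{\alpha_i}\|$. Then $\|R\|\le\frac12$, so the $T_i$ are bounded. Since $R$ raises weights by a fixed positive amount, each coefficient of $T_if$ is a fixed finite linear combination of coefficients of $f$.

Applying the identity $f-Rf=P_0f+\sum_{i\ge1}b_iP_if$ to $\sum_kR^kf$ gives $f=T_0f+\sum_{i\ge1}b_iT_if$. If $f\in\mathcal I$ has finite norm, then $T_0f$ lies in $\mathcal I$ and has no term divisible by any $\nu^{\alpha_i}$, so $T_0f=0$. Summing over homogeneous components and over $\beta$, we get
\[
\Phi=\sum_{i\ge1}b_i\sum_\beta(T_i\Phi_\beta)(x-p)^\beta~.
\]
Expressing each $b_i$ through the $a_j$ gives a representation satisfying (a) and (b).

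For (c), let $a_i$ be the component of degree $\chi$ of $\Phi_\beta$. Write $\Psi_{j,\beta}(\nu)$ for the coefficient of $(x-p)^\beta$ in $\Psi_j$. Then $a_i=\sum_ja_jc_j$, where $c_j$ is the component of $\Psi_{j,\beta}$ of degree $\chi-\deg a_j$. A series with a nonzero constant term is invertible, so minimality forces $c_j(0)=1[j=i]$. Thus $\Psi_{j,\beta}(0)=1[j=i]$ for all $j$ with $\deg a_j=\chi$. Each $i$ has such a $\beta$, which proves (c).
\end{proof}

From now on we consider sequences $F=(F_n)$ of functions on a window $U$. To \emph{refine} is to pass to a subsequence and to a smaller window, possibly with a different center. We will refine only finitely many times.

Fix a list $H=(H^1,\dots,H^r)$ of such sequences. A \emph{monomial} of degree $\chi\in\reals^r$ is a sequence $c_n\exp\langle\chi,H_n\rangle$ with real constants $c_n$. By refining, we take the $c_n$ to be all positive, all negative or all zero. A monomial is \emph{small} if it tends to zero uniformly on $U$. An \emph{expansion of level $\ell$} over $H$ is an identity
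\[
F_n(x)=M_n(x)\,\Phi(\mu_n(x),x)\qquad\text{for $x\in U$ and large $n$}~.
\]
Here $M$ is a monomial, $\mu$ is a finite list of small monomials, and $\Phi(\nu,x)=\sum_\alpha\phi_\alpha(x)\nu^\alpha$ is analytic near $\{0\}\times\overline U$, with every $\phi_\alpha\in E_\ell(U)$. The function $\Phi$ does not depend on $n$, so $\Phi(\mu_n(x),x)\to\phi_0(x)$ uniformly. We call $H$ a \emph{scale} if
\begin{enumerate}
\item[(S1)] each $H^j$ has an expansion of level $L-1$ over $(H^1,\dots,H^{j-1})$;
\item[(S2)] for $\chi\ne0$ and any constants $c_n$, no refinement makes $\langle\chi,H_n\rangle+c_n$ uniformly bounded.
\end{enumerate}
Expansions and scales survive refinement, and an expansion of level $\ell$ is also one of every higher level.

\begin{lemma}\label{lem:calc}
Over a scale, each of the following can be arranged by refining.
\begin{enumerate}
\item[(a)] For a given nonzero monomial $M$, either $1/M$ is small, or $M=c+\mu^0$ with $c\in\reals$ and $\mu^0$ a small monomial. In the second case, $c=0$ unless $M$ has degree zero.
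\item[(b)] The sum and product of two given sequences with expansions of level $\ell$ have such expansions.
\item[(c)] A given $F$ with an expansion of level $\ell$ is identically zero, or has such an expansion with $M\ne0$ and $\phi_0\not\equiv0$. In the second case, if $\ell\le L-1$, then $F$ has a constant sign and $|F/M|$ lies between two positive constants.
\item[(d)] If a given $F$ has an expansion of level $L-1$, then so does $\partial_vF$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the length $r$ of the scale.

(a) For degree zero, and so for $r=0$, this is the Bolzano--Weierstrass theorem. Otherwise, by (S1) and induction, $\log|M|$ has an expansion of level $L-1$ over $(H^1,\dots,H^{r-1})$. By (S2) it is not identically zero. So by induction it has a constant sign and is within constant factors of a monomial $M'$ over the shorter scale. By (S2) again, $M'$ is unbounded on every refinement, so by induction $1/M'$ is small. Thus $\log|M|$ tends uniformly to $+\infty$ or to $-\infty$.

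(b) Products are immediate. For a sum $M\Phi+M'\Phi'$ with nonzero monomials, (a) lets us assume, by symmetry, that $M'/M=c+\mu^0$. The sum is then $M\,(\Phi+(c+\mu^0)\Phi')$.

(c) We may assume that $M\ne0$ and $\Phi\not\equiv0$. Give $\nu_i$ the degree of $\mu^i$, apply Lemma~\ref{lem:div} at the center $p$ of $U$, and shrink $U$. By homogeneity,
\[
a_j(\mu_n(x))=a_j(\mu_n(p))\,\exp\langle\deg a_j,\,H_n(x)-H_n(p)\rangle~,
\]
so each $a_j(\mu)$ is a monomial. If all of them are zero, so is $F$. Otherwise, apply (a) to the ratios of the nonzero ones, and pick a dominant one, say $a_1(\mu)$. Then $a_j(\mu)/a_1(\mu)=c_j+\hat\mu^j$ with $\hat\mu^j$ small, $c_1=1$, and $c_j=0$ unless $\deg a_j=\deg a_1$. Hence
\[
F=M\,a_1(\mu)\sum_j(c_j+\hat\mu^j)\,\Psi_j(\mu,x)~.
\]
By Lemma~\ref{lem:div}, this is an expansion of level $\ell$ whose leading coefficient $\sum_jc_j\Psi_j(0,\cdot)$ is not identically zero. If $\ell\le L-1$, Lemma~\ref{lem:ax} gives a point of $\Gamma\cap U$ where this coefficient is nonzero, and we shrink the window around that point.

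(d) A monomial of degree $\chi$ satisfies $\partial_vM=M\langle\chi,\partial_vH\rangle$. Each $\partial_vH^j$ has an expansion of level $L-1$, by (S1) and induction. Now use the chain rule and (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Start with the empty scale and a window whose projection on the $u$-axis lies in $I$. We first show, layer by layer, that each neuron in layer $\ell\le L$ has an expansion of level $\ell$. While treating layer $\ell$, all members of the scale will have expansions of level $\ell-1$.

The inputs have expansions of level zero, and the weights are monomials of degree zero. So the pre-activation $h$ of a neuron in layer $\ell$ has an expansion of level $\ell-1\le L-1$. Apply Lemma~\ref{lem:calc}(c) to $h-b$ for each breakpoint $b$ of $\sigma$. Then $h$ is constant or stays in one open piece of $\sigma$. By (A1), it suffices to expand $e^w$ and $1/(1+e^w)$, where $w=q(h)$ has an expansion of level $\ell-1$.

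If $(H,w)$ satisfies (S2), we append $w$ to the scale, and $e^w$ becomes a monomial. Otherwise, after refining, $w_n=\langle\chi,H_n\rangle+c_n+w'_n$ with $w'$ uniformly bounded. The sequence $w'$ has an expansion of level $\ell-1$. By Lemma~\ref{lem:calc}(c) and (a), we can take its monomial to be of the form $c+\mu^0$ and absorb it, so that $w'=\Phi(\mu,x)$. The Taylor coefficients of $e^\Phi$ are $e^{\phi_0}$ times polynomials in the $\phi_\alpha$, and so lie in $E_\ell(U)$.

In both cases we obtain an expansion $e^w=M\,\Theta(\mu,x)$ of level $\ell$, with $M>0$ and $\Theta(0,\cdot)>0$. By Lemma~\ref{lem:calc}(a), either $M=c+\mu^0$ with $c\ge0$, or $1/M=\mu^0$, where $\mu^0$ is small. Accordingly,
\[
\frac1{1+e^w}=\frac1{1+(c+\mu^0)\Theta}\qquad\text{or}\qquad\frac1{1+e^w}=\frac{\mu^0}{\mu^0+\Theta}~.
\]
Both denominators are positive when the small monomials are set to zero. After shrinking the window, both are therefore expansions of level $\ell$. This completes the induction.

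By Lemma~\ref{lem:calc}(b) and (c), either the output is identically zero and we are done, or $g=M\,\Phi(\mu,x)$ with $\phi_0\not\equiv0$. The level is now $L$, so $\phi_0$ may vanish on $\Gamma$. However, by analyticity some $\partial_v^k\phi_0$ does not vanish on all of $\Gamma\cap U$, and we refine so that it has no zero in $U$. Monomials have expansions of level zero. So by Lemma~\ref{lem:calc}(d) and (c), we may also assume that the first $k+2$ derivatives in $v$ of $M$ and of each $\mu^i$ do not change sign on $U$.

Let $(s,e_L(s))$ be the center of the final window, and restrict all functions to a vertical segment $[-d,d]$ around it. For $j\le k+1$, the $j$th derivative of $\mu^i_n$ is monotone. By the mean value theorem for finite differences, it is $O(\sup|\mu^i_n|)$ at some point of $[-d,-d/2]$ and at some point of $[d/2,d]$. Hence it tends to zero uniformly on $[-d/2,d/2]$. It follows that $\psi_n=\Phi(\mu_n,\cdot)$ converges there to $\phi_0$, together with its first $k+1$ derivatives. For bounded $t$, Taylor's formula gives
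\[
\psi_n(\gamma_nt)=\sum_{j=0}^k\frac{\psi_n^{(j)}(0)\,\gamma_n^j}{j!}\,t^j+O(\gamma_n^{k+1})~.
\]
Let $\lambda_n$ be the largest absolute value of a coefficient of this polynomial. Since $\psi_n^{(k)}(0)$ has a nonzero limit, $\lambda_n=\Omega(\gamma_n^k)$. So along a subsequence, $\psi_n(\gamma_nt)/\lambda_n$ converges locally uniformly to a nonzero polynomial $P(t)$. Thus
\[
\tilde g_n(t)=\tilde M_n(t)\,\big(P(t)+o(1)\big)~,\qquad\tilde M_n(t)=\lambda_nM_n(\gamma_nt)~.
\]
Choose $R>1$ with $P(\pm R)\ne0$. The sequences $\tilde g_n(\pm R)$ are bounded, and hence so are $\tilde M_n(\pm R)$. The functions $\tilde M_n$ are monotone, so they are uniformly bounded on $[-R,R]$. They are also convex or concave, so they are uniformly Lipschitz on $[-1,1]$. The Arzel\`a--Ascoli theorem finishes the proof.
\end{proof}

\paragraph{Remark:} Theorem~\ref{thm:main} cannot hold for ReLU when $L\ge2$. In that case $\{f^*>0\}$ is a finite disjoint union of sets defined by linear inequalities. On a finite training set, two ReLUs compute the indicator of each inequality, and one ReLU in the second layer computes each conjunction. So the labels are fitted exactly at a size that depends only on the size of $f^*$. For softplus and exact GELU, Theorem~\ref{thm:xor} settles $L=1$, and we leave larger depths open.

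\paragraph{Remark:} Our proofs use compactness and give no bound on the resolution $n$, and hence none on the weights of $f^*$. The two classes must approach each other as $m$ grows, since at a fixed distance universal approximation gives a width independent of $m$. We do not know how quickly they must do so.

\end{document}
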